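\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bq}{\mathbf q}
\newcommand{\bd}{\mathbf d}
\newcommand{\qref}{\mathbf q_{\mathrm{ref}}}
\newcommand{\qj}{(q_{\mathrm{ref}})_j}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W_\tau}
\newcommand{\Rt}{\widetilde R_t}
\newcommand{\Mg}{M_{\mathrm{grad}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Fragility from Below: A Short Convergence Proof\\
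for the Robust Satisficing Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Robust Satisficing Ensemble (RSE) of Cetinkaya, Agirman and Tekin weights
a pool of predictors so that risk grows slowly under label shift. Its main
guarantee is that a proximal iteration decreases the fragility of the ensemble
and has only stationary limit points. We give a one-page proof under the same
hypotheses and with the same constants. After a shift and a rescaling, the
tilted risk used in each step lies below the fragility everywhere and touches
it at the current weights. This yields one inequality, from which both descent
and stationarity follow. No inner maximization has to be solved, and no
implicit derivative has to be computed. The same inequality shows that the
whole sequence converges to a global minimizer, with an $O(1/T)$ optimality
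gap. We also give short proofs of the two guarantees for truncated fragility
roots.
\end{abstract}

\section{Introduction}

An ensemble tuned on one label distribution may perform badly on another.
Robust satisficing addresses this by fixing a target risk and minimizing
\emph{fragility}, the worst excess over the target per unit of distribution
shift \citep{long}. Cetinkaya, Agirman and Tekin \citep{rse} apply this
criterion to model aggregation. Their algorithm, RSE, alternates between an
exponential tilt of the label distribution and a proximal quadratic program
(QP) for the weights.

Their main theorem \citep[Proposition~3.5 and Theorem~I.16]{rse} establishes
descent, stationarity of limit points and a stopping certificate. Its proof
treats fragility as an implicitly defined smooth function. It solves a
penalized inner problem, analyzes a root equation for the optimal value,
differentiates that equation, and passes to the limit in the optimality
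conditions of the QPs.

We work from the inequality that defines fragility. Each label distribution
other than the reference gives a convex lower bound on fragility, and the
tilted distribution gives a bound that is exact at the current weights. An RSE
update is a proximal step on that bound. This view has three consequences.
\begin{itemize}
\item \textbf{A short proof at full strength.} One lemma and one inequality
prove the main theorem with its original threshold on the proximal weight
(Theorem~\ref{thm:main}). Appendix~\ref{app:main} contains the entire argument.
\item \textbf{Global guarantees from the same inequality.} The iterates
converge to a global minimizer. The assumption on the trajectory can be
replaced by one on the data and the starting point
(Corollaries~\ref{cor:rate} and~\ref{cor:level}).
\item \textbf{Truncated roots without a slope condition.} An approximate root
is the exact root for a perturbed target. This gives the approximate
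stationarity certificate of \citep{rse} with one hypothesis fewer
(Proposition~\ref{prop:approx}).
\end{itemize}

\subsection{Related Works}

\begin{table}[htbp]
\centering
\small
\caption{Steps of the original proof and their replacements. Numbers in the
middle column refer to \citep{rse}.}
\label{tab:compare}
\begin{tabular}{p{0.17\textwidth}p{0.43\textwidth}p{0.29\textwidth}}
\toprule
\textbf{Step} & \textbf{Original proof} & \textbf{This paper}\\
\midrule
Adversary and root &
Boundary perturbation, Lagrange multipliers and analysis of the inner value
(Appendices E, F, G.1) &
A convex scalar equation and identity~\eqref{eq:gibbs}\\
\addlinespace
Link to the QP &
Partial derivatives of the inner value and implicit differentiation
(Lemmas I.8, I.9) &
The definition of fragility\\
\addlinespace
Descent &
Directional derivative estimate, then smoothness (Lemmas I.11, I.13) &
Set $\bu=\bw_t$ in~\eqref{eq:key}\\
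\addlinespace
Limit points &
Limits of roots, adversaries and normal-cone inclusions (Theorem I.16) &
Let $t\to\infty$ in~\eqref{eq:key}\\
\midrule
Outcome & Stationarity & Global optimality\\
\bottomrule
\end{tabular}
\end{table}

The closest work is \citep{rse}, which contains the only earlier proof of the
theorem that we know. Table~\ref{tab:compare} lists what changes. We keep four
of its ingredients: smoothness of a simple root, the optimality condition of
the QP, the resulting bound on the step length, and the usual quadratic upper
bound for a function with Lipschitz gradient. Each is justified where it is
used.

The facts about fragility itself are classical. With the Kullback--Leibler (KL)
divergence, fragility is the riskiness index of Aumann and Serrano
\citep{aumann}, and its convexity is known \citep{aumann,long}.
Lemma~\ref{lem:root} is a form of the Gibbs, or Donsker--Varadhan, variational
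principle \citep{dv}. Its exponential sum also appears in the feasibility test
of Yan, Zhou and Guo \citep{yan}. The expression of fragility as a supremum of
ratios appears in \citep{saday}. That expression and the formula $c=1/D$
in~\eqref{eq:c} are both recorded in \citep[Eq.~(4) and Remark~I.6]{rse}, but
the convergence proof there does not use the lower bound that they provide.

Proximal steps on convex lower models are also well studied. Our one-step
estimate follows the pattern of Beck and Teboulle \citep{bt} and of Asi and
Duchi \citep{asi}, and convergence of the whole sequence is a quasi-Fej\'er
argument \citep{combettes}. The fixed-point iteration in
Appendix~\ref{app:series} is a standard construction of an inverse series; see
Sokal \citep[Remark~2.7]{sokal}. Our contribution is to recognize RSE as a
lower-model method and to derive its guarantees from that fact. None of these
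works is invoked in the proofs.

\section{Problem Formulation}
\label{sec:problem}

There are $M$ models and $K$ classes. Write $\Delta_n$ for the probability
simplex in $\mathbb R^n$ and $\|\cdot\|$ for the Euclidean norm. If model $m$
predicts $\mathbf p_m(x)\in\Delta_K$, the Brier risk of the weights $\bw$ on
class $j$ is
\[
r_j(\bw):=\mathbb E\Big[\big\|\mathbf e_j-\textstyle\sum_m w_m\mathbf p_m(X)
\big\|^2\,\Big|\,Y=y_j\Big].
\]
This is an average of squared norms of affine maps, hence a convex quadratic on
$\mathbb R^M$. We use only that it is convex and smooth. Fix a reference
distribution $\qref\in\Delta_K$ with positive entries. For $\bq\in\Delta_K$ put
\[
R(\bw,\bq):=\sum_j q_jr_j(\bw),\qquad
D(\bq):=\KL(\bq\,\|\,\qref)=\sum_j q_j\log\frac{q_j}{\qj}.
\]

\begin{definition}[Fragility]
\label{def:frag}
The fragility of $\bw\in\mathbb R^M$ at the aspiration level $\tau$ is
\[
\kappa_\tau(\bw):=\inf\{\kappa\ge0:\ R(\bw,\bq)\le\tau+\kappa D(\bq)
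\text{ for all }\bq\in\Delta_K\},\qquad \inf\emptyset=+\infty.
\]
\end{definition}

Let $\cO$ be the open set of pairs $(\bw,\tau)\in\mathbb R^M\times\mathbb R$
with $R(\bw,\qref)<\tau<\max_jr_j(\bw)$. The \emph{well-posed} weights are
$\cW:=\{\bw\in\Delta_M:(\bw,\tau)\in\cO\}$. A point $\bw\in\cW$ is
\emph{stationary} if $\mathbf 0\in\nabla\kappa_\tau(\bw)+N_{\Delta_M}(\bw)$,
where $N_{\Delta_M}$ is the normal cone of the simplex.

Fix $\tau$ and a proximal weight $\rho>0$. Given $\bw_t\in\cW$, RSE sets
$\kappa_t:=\kappa_\tau(\bw_t)$, forms the distribution $\bq_t$ with
$(q_t)_j\propto\qj e^{r_j(\bw_t)/\kappa_t}$, and moves to
\begin{equation}
\label{eq:update}
\bw_{t+1}:=\argmin_{\bu\in\Delta_M}
\Big\{\Rt(\bu)+\frac\rho2\|\bu-\bw_t\|^2\Big\},
\qquad \Rt(\bu):=R(\bu,\bq_t).
\end{equation}
The minimizer is unique by strong convexity. We write
$\bd_t:=\bw_{t+1}-\bw_t$.

\section{Analysis of the RSE Algorithm}

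\subsection{The Fragility Root and Its Adversary}

\begin{lemma}[Root and adversary]
\label{lem:root}
For $(\bw,\tau)\in\cO$, the equation
\begin{equation}
\label{eq:root}
\sum_j\qj\,e^{s(r_j(\bw)-\tau)}=1
\end{equation}
has exactly one nonzero real solution $s$. It is positive and depends smoothly
on $(\bw,\tau)$. At this solution the summands form a distribution
$\bq^\star=\bq^\star_\tau(\bw)\ne\qref$, and
\[
\kappa_\tau(\bw)=\frac1s=\frac{R(\bw,\bq^\star)-\tau}{D(\bq^\star)}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:root}. In particular
$\bq_t=\bq^\star_\tau(\bw_t)$, and the scaling factor of \citep{rse},
\begin{equation}
\label{eq:c}
c(\bw):=\frac{\kappa_\tau(\bw)}{R(\bw,\bq^\star)-\tau}=\frac1{D(\bq^\star)},
\end{equation}
is positive and continuous on $\cW$. We write $c_t:=c(\bw_t)$.

\subsection{Convergence of the Proximal Iteration}

For a compact set $\cK\subset\cW$ we use the same constants as \citep{rse}.
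Let $c_{\min}$ and $c_{\max}$ be the extreme values of $c$ on $\cK$. Let
$\epsilon>0$ satisfy
\[
\cK_\epsilon:=\{\bu\in\Delta_M:\dist(\bu,\cK)\le\epsilon\}\subset\cW.
\]
Let $\nabla\kappa_\tau$ be $L$-Lipschitz on $\cK_\epsilon$, and let $\Mg$ bound
$\|\nabla\Rt\|$ on $\Delta_M$ for all $t$. Such constants exist
(Appendix~\ref{app:root}). One valid choice of $\Mg$ is
$\Gamma:=\max_j\max_{\bu\in\Delta_M}\|\nabla r_j(\bu)\|$.

\begin{theorem}[Descent, optimality and stopping]
\label{thm:main}
Suppose that every iterate of~\eqref{eq:update} lies in a compact set
$\cK\subset\cW$, and that
\begin{equation}
\label{eq:rho}
\rho>\max\Big\{\frac L{2c_{\min}},\frac{\Mg}{\epsilon}\Big\}.
\end{equation}
Put $\gamma:=\rho c_{\min}-L/2>0$. Then:
\begin{enumerate}
\item[(i)] $\kappa_{t+1}\le\kappa_t-\gamma\|\bd_t\|^2$ for all $t$. The sequence
$\{\kappa_t\}$ converges, and $\bd_t\to\mathbf 0$.
\item[(ii)] Every limit point of $\{\bw_t\}$ minimizes $\kappa_\tau$ over
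$\Delta_M$, and is therefore stationary.
\item[(iii)] $\dist\big(\mathbf 0,\nabla\Rt(\bw_{t+1})
+N_{\Delta_M}(\bw_{t+1})\big)\le\rho\|\bd_t\|$. Thus stopping when
$\|\bd_t\|\le\varepsilon_{\mathrm{stop}}$ leaves a residual of at most
$\rho\,\varepsilon_{\mathrm{stop}}$.
\end{enumerate}
\end{theorem}

This is the main theorem of \citep{rse}, with global minimality added in (ii).

\medskip
\noindent\textbf{Proof sketch.}
The convex function $c_t(\Rt-\tau)$ lies below $\kappa_\tau$ and touches it at
$\bw_t$. A proximal step on it gives
\begin{equation}
\label{eq:key}
\kappa_{t+1}+\gamma\|\bd_t\|^2\le
\kappa_\tau(\bu)+\rho c_t\langle\bd_t,\bu-\bw_t\rangle
\qquad\text{for all }\bu\in\Delta_M.
\end{equation}
Take $\bu=\bw_t$ for (i), and let $t\to\infty$ for (ii). Part (iii) is the
optimality condition of the QP. Appendix~\ref{app:proof} gives the full proof.

\medskip
Two further consequences of~\eqref{eq:key} are proved in
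Appendix~\ref{app:cor}.

\begin{corollary}[Convergence of the weights]
\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:main}, $\bw_t$ converges to a minimizer
$\bw^\star$. With $\kappa^\star:=\kappa_\tau(\bw^\star)$ and $T\ge1$,
\[
\kappa_T-\kappa^\star\le\frac{\rho c_{\max}}{2T}
\Big(\|\bw_0-\bw^\star\|^2+\frac{\kappa_0-\kappa^\star}{\gamma}\Big).
\]
\end{corollary}

In \citep{rse}, convergence of the whole sequence is obtained when the
stationary point is unique.

\begin{corollary}[An invariant region]
\label{cor:level}
Let $\bw_0\in\cW$ and $\tau<\min_{\bu\in\Delta_M}\max_jr_j(\bu)$. Then
$\cK:=\{\bu\in\Delta_M:\kappa_\tau(\bu)\le\kappa_0\}$ is a compact subset of
$\cW$. If \eqref{eq:rho} holds for this $\cK$ with $\Mg=\Gamma$, every iterate
lies in $\cK$.
\end{corollary}

\subsection{Truncated Fragility Roots}

The implementation in \citep{rse} approximates the solution of~\eqref{eq:root}
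by a finite series. The next two statements recover its guarantees for this
approximation. Theorem~\ref{thm:main} does not depend on them.

Fix $\bw\in\cW$, and put $\tau_0:=R(\bw,\qref)$ and
$f(s):=s^{-1}\log\sum_j\qj e^{sr_j(\bw)}$, with $f(0):=\tau_0$. Then $f$ is real
analytic on $\mathbb R$. Its derivative at zero is half the variance of the
class risks under $\qref$, which is positive. So $f-\tau_0$ has a local inverse
$S(z)=\sum_{n\ge1}s_nz^n$ with real coefficients and $s_1>0$. This is the
Lagrange--B\"urmann series. Write $1/S(z)=\sum_{m\ge-1}k_mz^m$ and
$H(s):=s/(f(s)-\tau_0)$.

\begin{proposition}[Geometric truncation error;
{\citep[Theorem~G.3, Corollary~3.4]{rse}}]
\label{prop:series}
Suppose $H$ extends analytically to a neighborhood of the disk $|s|\le\varrho$,
with $|H|\le B_H$ on the disk. Put $U:=\varrho/B_H$. For $|z|<U$ the series
$S(z)$ converges absolutely, and
\[
\Big|S(z)-\sum_{n=1}^Ns_nz^n\Big|\le\frac{\varrho\,(|z|/U)^{N+1}}{1-|z|/U}
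\qquad(N\ge1).
\]
If $0<|z|<\bar r<U$ and $B_H\bar r/(U-\bar r)\le s_1/2$, then
\[
\Big|\frac1{S(z)}-\sum_{m=-1}^Nk_mz^m\Big|\le
\frac{2}{s_1|z|}\,\frac{(|z|/\bar r)^{N+2}}{1-|z|/\bar r}
\qquad(N\ge-1).
\]
Finally, if $\tau-\tau_0<U$, then $S(\tau-\tau_0)=1/\kappa_\tau(\bw)$.
\end{proposition}

\begin{proposition}[Certificate for an approximate root]
\label{prop:approx}
For each $\rho>0$ and compact $\cK\subset\cW$ there are constants
$C_\varepsilon,C_d<\infty$ with the following property. Suppose an update uses
some $\widehat\kappa_t>0$ in place of $\kappa_t$, and
$\bw_t,\bw_{t+1}\in\cK$. Let
$\varepsilon_t:=\widehat\kappa_t\log\sum_j\qj
e^{r_j(\bw_t)/\widehat\kappa_t}-\tau$. Then
\[
\dist\big(\mathbf 0,\nabla\kappa_\tau(\bw_{t+1})+N_{\Delta_M}(\bw_{t+1})\big)
\le C_\varepsilon|\varepsilon_t|+C_d\|\bd_t\|.
\]
\end{proposition}

This is \citep[Proposition~3.6]{rse} without its lower bound on the slope of the
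root equation between $\widehat\kappa_t$ and $\kappa_t$.

\medskip
\noindent\textbf{Proof sketch.}
For the series, iterate $s\mapsto zH(s)$ and apply Cauchy's estimate. For the
certificate, observe that $\widehat\kappa_t$ solves the root equation exactly at
the level $\tau+\varepsilon_t$. Appendix~\ref{app:trunc} gives both proofs.

\section{Conclusion, Limitations, and Future Work}

RSE takes proximal steps on convex lower bounds of fragility, and its
convergence theory follows from this description. The proof applies to any
finite family of smooth convex risks, including the group-indexed risks of
\citep[Appendix~C]{rse}. The global guarantees concern exact roots. For
truncated roots we obtain a certificate, as \citep{rse} does, and do not claim
descent. The threshold~\eqref{eq:rho} also involves constants that may be hard
to evaluate, so an adaptive choice of $\rho$ would be worth studying.

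\appendix

\section{Complete Proof of the Main Theorem}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem:root}}
\label{app:root}

Let $F(s)$ be the left side of~\eqref{eq:root}. Some $r_j(\bw)$ exceeds $\tau$,
so $F$ is strictly convex and $F(s)\to\infty$ as $s\to\infty$. Also $F(0)=1$ and
$F'(0)=R(\bw,\qref)-\tau<0$. Hence $F=1$ at exactly one other point $s$, where
$s>0$ and $F'(s)>0$. By the implicit function theorem, $s$ is smooth in
$(\bw,\tau)$. Since $R(\bw,\bq^\star)-\tau=F'(s)>0$, we have
$\bq^\star\ne\qref$.

Because $\log q^\star_j=\log\qj+s(r_j(\bw)-\tau)$, every $\bq\in\Delta_K$
satisfies
\begin{equation}
\label{eq:gibbs}
D(\bq)-s\big(R(\bw,\bq)-\tau\big)=\KL(\bq\,\|\,\bq^\star)\ge0.
\end{equation}
So $\kappa=1/s$ is admissible in Definition~\ref{def:frag}. Equality holds at
$\bq=\bq^\star$, where $D(\bq^\star)>0$, so no smaller value is admissible.
\qed

\paragraph{Existence of the constants.}
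By compactness, $0<c_{\min}\le c_{\max}<\infty$. A suitable $\epsilon$ exists
because $\cO$ is open. A suitable $L$ exists because a smooth map on an open set
is Lipschitz on each compact subset: its difference quotients are bounded near
the diagonal by the mean value inequality, and away from it by continuity.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\paragraph{Step 1: the QP.}
The first-order condition for~\eqref{eq:update} is
\begin{equation}
\label{eq:foc}
\langle\nabla\Rt(\bw_{t+1})+\rho\bd_t,\ \bu-\bw_{t+1}\rangle\ge0
\qquad\text{for all }\bu\in\Delta_M.
\end{equation}
It says that $-\rho\bd_t\in\nabla\Rt(\bw_{t+1})+N_{\Delta_M}(\bw_{t+1})$, which
proves (iii). Taking $\bu=\bw_t$ gives $\rho\|\bd_t\|^2\le\Mg\|\bd_t\|$. Thus
$\|\bd_t\|<\epsilon$, and the segment $[\bw_t,\bw_{t+1}]$ lies in
$\cK_\epsilon$.

\paragraph{Step 2: the lower bound.}
Consider the convex function
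\[
m_t(\bu):=\frac{R(\bu,\bq_t)-\tau}{D(\bq_t)}=c_t\big(\Rt(\bu)-\tau\big).
\]
Definition~\ref{def:frag} gives $m_t\le\kappa_\tau$ on $\mathbb R^M$, and
Lemma~\ref{lem:root} gives equality at $\bw_t$. The two functions therefore have
the same tangent plane at $\bw_t$. The convex function $m_t$ lies above this
plane. At $\bw_{t+1}$, the function $\kappa_\tau$ exceeds the plane by
\[
\int_0^1\langle\nabla\kappa_\tau(\bw_t+\theta\bd_t)-\nabla\kappa_\tau(\bw_t),
\bd_t\rangle\,d\theta\le\frac L2\|\bd_t\|^2.
\]
Hence, for every $\bu\in\Delta_M$,
\[
\kappa_{t+1}-\frac L2\|\bd_t\|^2
\;\le\;m_t(\bw_{t+1})
\;\le\;m_t(\bu)+\rho c_t\langle\bd_t,\bu-\bw_{t+1}\rangle,
\]
where the second inequality uses convexity of $m_t$ and~\eqref{eq:foc}.
Substituting $m_t(\bu)\le\kappa_\tau(\bu)$, $\bw_{t+1}=\bw_t+\bd_t$ and
$\rho c_t-L/2\ge\gamma$ gives~\eqref{eq:key}:
\[
\kappa_{t+1}+\gamma\|\bd_t\|^2\le
\kappa_\tau(\bu)+\rho c_t\langle\bd_t,\bu-\bw_t\rangle.
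\]

\paragraph{Step 3: the two conclusions.}
With $\bu=\bw_t$ this is the inequality in (i). The nonnegative sequence
$\{\kappa_t\}$ is therefore nonincreasing and convergent, and
$\gamma\|\bd_t\|^2\le\kappa_t-\kappa_{t+1}\to0$.

Now fix $\bu\in\Delta_M$ and let $t\to\infty$. Both $c_t$ and $\bu-\bw_t$ are
bounded, so $\lim_t\kappa_t\le\kappa_\tau(\bu)$. By continuity on $\cK$, every
limit point of $\{\bw_t\}$ has fragility $\lim_t\kappa_t$, and so minimizes
$\kappa_\tau$ over $\Delta_M$. Stationarity is the first-order necessary
condition at this minimizer. This proves (ii). \qed

\section{Global Consequences}
\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:rate}}

Let $\bw^\star$ be a limit point, and put
$E_t:=\|\bw_t-\bw^\star\|^2+(\kappa_t-\kappa^\star)/\gamma\ge0$.
Inequality~\eqref{eq:key} with $\bu=\bw^\star$, followed by
Theorem~\ref{thm:main}(i), gives
\begin{align*}
0\le\frac{2(\kappa_{t+1}-\kappa^\star)}{\rho c_{\max}}
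&\le2\langle\bd_t,\bw^\star-\bw_t\rangle\\
&=\|\bw_t-\bw^\star\|^2-\|\bw_{t+1}-\bw^\star\|^2+\|\bd_t\|^2
\le E_t-E_{t+1}.
\end{align*}
So $E_t$ is nonincreasing. It tends to zero along a subsequence, hence
$E_t\to0$ and $\bw_t\to\bw^\star$. Summing over $t<T$ and using
$\kappa_T\le\kappa_{t+1}$ gives the rate. \qed

\subsection{Proof of Corollary~\ref{cor:level}}

The set $\cK$ is cut out of $\Delta_M$ by the closed conditions
$R(\bu,\bq)\le\tau+\kappa_0D(\bq)$, so it is compact. Let $\bu\in\cK$. By
hypothesis $r_j(\bu)>\tau$ for some $j$, and taking $\bq=\qref$ gives
$R(\bu,\qref)\le\tau$. If equality held, then
$\bq=(1-\theta)\qref+\theta\mathbf e_j$ would give
\[
\theta\big(r_j(\bu)-\tau\big)\le\kappa_0D(\bq)=O(\theta^2)
\qquad(\theta\downarrow0),
\]
which is impossible. Thus $\cK\subset\cW$. The derivation of~\eqref{eq:key} at
time $t$ uses $\bw_t\in\cK$ and no assumption on later iterates. It gives
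$\kappa_{t+1}\le\kappa_t$, so induction keeps every iterate in $\cK$. \qed

\section{Proofs for Truncated Roots}
\label{app:trunc}

\subsection{Proof of Proposition~\ref{prop:series}}
\label{app:series}

Near zero, $S(z)=zH(S(z))$. Define $T_0:=0$ and $T_{n+1}(z):=zH(T_n(z))$. By
induction, $T_n$ is analytic on $|z|<U$, satisfies $|T_n|<\varrho$ there, and
obeys $T_n(z)-S(z)=O(z^{n+1})$ at zero. So $s_n$ is the $n$th Taylor coefficient
of $T_n$, and Cauchy's estimate gives $|s_n|\le\varrho U^{-n}$. Absolute
convergence and the first bound follow by summing a geometric series.

For $|z|\le\bar r$, the same estimate gives
$|S(z)/z-s_1|\le B_H\bar r/(U-\bar r)\le s_1/2$. Thus $z/S(z)$ is analytic and
bounded by $2/s_1$ on this disk. Cauchy's estimate gives
$|k_m|\le(2/s_1)\bar r^{-m-1}$, and summing over $m>N$ proves the second bound.

The identity $f(S(z))=\tau_0+z$ extends to the interval $(-U,U)$, since both
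sides are real analytic there. At $z=\tau-\tau_0>0$ it shows that $S(z)$ is a
nonzero real solution of~\eqref{eq:root}. Lemma~\ref{lem:root} identifies it as
$1/\kappa_\tau(\bw)$. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}

Choose $\delta>0$ with $\cK\times[\tau-\delta,\tau+\delta]\subset\cO$. On this
compact set the smooth map $(\bu,\sigma)\mapsto\bq^\star_\sigma(\bu)$ is
Lipschitz into $(\mathbb R^K,\|\cdot\|_1)$. Let $C\ge2/\delta$ be a Lipschitz
constant.

Let $\widehat\bq_t$ be the tilt formed with $\widehat\kappa_t$. By the definition
of $\varepsilon_t$, the number $1/\widehat\kappa_t$ solves~\eqref{eq:root} at
$(\bw_t,\tau+\varepsilon_t)$. If $|\varepsilon_t|\le\delta$, then
$\widehat\bq_t=\bq^\star_{\tau+\varepsilon_t}(\bw_t)$ by Lemma~\ref{lem:root},
and so
\[
\|\bq^\star_\tau(\bw_{t+1})-\widehat\bq_t\|_1
\le C\big(|\varepsilon_t|+\|\bd_t\|\big).
\]
This also holds if $|\varepsilon_t|>\delta$, because the left side is at most
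$2$.

The first-order condition of the QP supplies
$\mathbf n\in N_{\Delta_M}(\bw_{t+1})$ with
$\nabla_{\bw}R(\bw_{t+1},\widehat\bq_t)+\mathbf n=-\rho\bd_t$. The tangency in
Step~2 of Appendix~\ref{app:proof} holds at every point of $\cW$. At
$\bw_{t+1}$ it reads
\[
\nabla\kappa_\tau(\bw_{t+1})
=c(\bw_{t+1})\sum_j\big(\bq^\star_\tau(\bw_{t+1})\big)_j\nabla r_j(\bw_{t+1}).
\]
Consequently,
\[
\big\|\nabla\kappa_\tau(\bw_{t+1})+c(\bw_{t+1})\,\mathbf n\big\|
\le c_{\max}\Big(\Gamma C\big(|\varepsilon_t|+\|\bd_t\|\big)+\rho\|\bd_t\|\Big).
\]
Since $c(\bw_{t+1})\,\mathbf n$ lies in the normal cone, the claim holds with
$C_\varepsilon=c_{\max}\Gamma C$ and $C_d=c_{\max}(\Gamma C+\rho)$. \qed

\end{document}
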